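# Approximating Stationary Sequential Security Games with Waiting or Failing Moves in Time Polylogarithmic in the Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

In a normal-form game with sequential strategies (NFGSS), each player controls her own Markov decision process and does not observe the opponent. Existing finite-horizon algorithms work on one copy of these processes for every time step. We study zero-sum games whose dynamics and per-step utilities do not change over time. We assume that in every state, either the player can wait or each of her actions leaves her in place with probability at least $\rho$. For normalized utilities, we then compute an $\epsilon$-equilibrium of the $d$-step game in time polynomial in the size of the two processes, $1/\rho$, $1/\epsilon$ and $\log d$. No bound on mixing times is needed. Without the assumption, approximating the value to inverse-polynomial precision is PSPACE-hard. We also show that every stationary NFGSS without terminal utilities has a uniform value, which under the same assumption can be computed exactly in polynomial time.

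---

Randomized patrols are often planned by solving a zero-sum game on a map. When moves can fail, each player's options form a Markov decision process (MDP) (Jiang et al. 2013), and the resulting games are the NFGSS of Bosansky et al. (2015). They can be solved by linear programming (LP) or by double oracle methods. Lisý, Davis, and Bowling (2016) showed that counterfactual regret minimization also applies, and that it is several times faster when a small error is acceptable. Later first-order methods improved the iteration bounds for sequential games (Farina et al. 2022; Fan, Kroer, and Farina 2024).

All of these methods unroll the map in time. Their cost is at least linear in the number of steps $d$, which grows with longer patrols and finer time discretization. Yet the map is given only once, and $d$ takes $\log d$ bits to write. We ask whether a small error also allows us to avoid the unrolling.

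Exact optimization with $d$ in binary is EXPTIME-complete already for one player (Balaji et al. 2019), although logarithmic dependence on $d$ is possible under contraction assumptions (Tseng 1990). The closest result for two players is an LP for the long-run average game under an ergodicity assumption (Altman et al. 2005). It does not cover horizons that are too long to unroll and too short for the limit to apply. This range can be exponentially wide: walking $n$ cells against a constant drift takes $2^{\Theta(n)}$ steps. Games also add a difficulty of their own. Averaging a strategy over time hides its timing, and the opponent can exploit that timing.

We give an additive approximation scheme for all horizons, polynomial in $\log d$, provided that in each state the player can wait or her moves can fail. Its basis is a regularity theorem for such MDPs: whatever can be achieved at step $m$ can almost be achieved at step $(1\pm\kappa)m$, for an inverse-polynomial $\kappa$ that does not depend on $m$. Each player can therefore hide her timing behind a random shift. To our knowledge, this is the first such scheme without a mixing assumption. We then show that the problem is PSPACE-hard for unrestricted MDPs, and we determine the limit of long horizons for all of them.

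## Game Model

In a *stationary NFGSS*, player $i\in\{1,2\}$ has a finite MDP, possibly with cycles. It has states $S_i$, state-action pairs $E_i$, transition function $T:E_i\to\Delta(S_i)$ and initial state $s_i^0$. Every state has an action, all data are rational, and $n=\max_i|S_i|$. A strategy may depend on the player's own history and private randomness.

The game lasts for steps $0,\dots,d-1$. Let $x_t$ and $y_t$ be the laws of the pairs that the two players use at step $t$, and let $\mu_1,\mu_2$ be the laws of their final states. The first player maximizes, and the second minimizes,

$$u_d=\frac1d\sum_{t<d}x_t^\top Uy_t+\mu_1^\top W\mu_2. \tag{1}$$

The *marginal utilities* $U$ and *terminal utilities* $W$ have entries in $[0,1]$. Adding the time to the states gives an ordinary NFGSS, whose value we denote by $v_d$. The *precision* of a strategy profile is the sum of the two players' gains from best responding.

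A state is *holding* if some action stays there with probability 1. It is *$\rho$-slipping* if every action stays there with probability at least $\rho>0$. An MDP is **$\rho$-flexible** if each state is holding or $\rho$-slipping. Staying may carry any utility. For example, moves in the transit game used by Lisý, Davis, and Bowling fail with probability 0.1, so its dynamics are 0.1-flexible. Their ticket inspection game follows a timetable and is not stationary.

## Background

### Reachable distributions

For one MDP, let $R(s,m)$ be the polytope of laws of the state after exactly $m$ steps from $s$. Define the Bellman operator

$$Bg(s)=\max_a\sum_{s'}T(s,a,s')g(s').$$

Then $\max_{\mu\in R(s,m)}\mu\cdot g=B^mg(s)$. Distances between laws are in total variation, and distances between sets are Hausdorff distances. For compact convex sets of laws, the minimax theorem gives

$$\operatorname{dist}(R,R')=\max_{g\in[0,1]^S}\Big|\max_{\mu\in R}\mu\cdot g-\max_{\mu\in R'}\mu\cdot g\Big|. \tag{2}$$

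### Random phases

Replacing a fixed duration by several geometric ones is a classical device (Crandall and Liggett 1971; Carr 1998). After each step, the player tosses a private coin with success probability $\lambda$. Let $\tau_j$ be the number of steps completed at the $j$-th success, with $\tau_0=0$. *Phase* $j$ consists of the steps $\tau_{j-1}\le t<\tau_j$. The sequence $\tau_j-j/\lambda$ is a martingale with variance at most $j/\lambda^2$.

Let $X_j(e)$ be $\lambda$ times the expected number of uses of pair $e$ in phase $j$. Let $\pi_j$ be the law of the state after $\tau_j$ steps. The following is the usual occupancy LP.

**Proposition 1.** *For every initial law $\pi_0$ and every strategy, which may depend on past coins,*

$$X_j\ge0,\qquad \pi_j(s)=\sum_eX_j(e)T(e,s),\qquad \sum_aX_j(s,a)=\lambda\pi_{j-1}(s)+(1-\lambda)\pi_j(s). \tag{3}$$

*Conversely, every solution of (3) for $j=1,\dots,k$ is produced by a strategy that depends only on the state and the phase.*

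*Proof.* Each step ends its phase independently with probability $\lambda$, so $X_j$ is the law of the last pair of phase $j$. This gives the formula for $\pi_j$. A visit to $s$ in phase $j$ either opens the phase or follows a failed coin, which gives the last equation.

Conversely, play in proportion to $X_j(s,\cdot)$ in phase $j$, and let $P_j$ be the resulting transition matrix. By induction on $j$, the intended and the actual state marginals both solve $z=\lambda\pi_{j-1}+(1-\lambda)zP_j$. This equation has a unique solution. ■

We call the strategy in the converse the *phase strategy* of $X$.

## Shifting a Deadline

Consider an evader who must alternate between two cells, and a patroller who may check either cell at each step. The value is 1, although time-averaged frequencies suggest $1/2$. The reason is that $R(s,m)$ and $R(s,m+1)$ are far apart for every $m$.

This section shows that flexibility rules out such behavior at all time scales. If all states slip, $B$ is an averaged nonexpansive map, and the known bound for such maps (Baillon and Bruck 1996) controls shifts of size $o(\sqrt m)$. We need shifts proportional to $m$.

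**Theorem 2.** *Consider a $\rho$-flexible MDP with at most $n$ states. For $m,m'\ge1$, put $M=\min(m,m')$ and $w=|m-m'|$. Then for every state $s_0$,*

$$\operatorname{dist}\big(R(s_0,m),R(s_0,m')\big)\le 51\,n\left(\frac{w}{\rho M}\right)^{1/3}.$$

The idea is that in some time window, the optimal value changes very little along a play. If the value of a frequently visited state moved through a long interval during that window, visits at different times would give too many nearly disjoint events.

*Proof.* We may assume $w\ge1$ and $M\ge12w$, since the claim is trivial otherwise. Put $\eta=12w/M\le1$. By (2) and symmetry, it suffices to bound $B^mg(s_0)-B^{m'}g(s_0)$ from above for $g\in[0,1]^S$.

Let $V_t=B^{m-t}g$. Let $s_0,s_1,\dots$ be the play of an optimal strategy for deadline $m$, continued arbitrarily afterwards. For $w\le t\le M$, a player with deadline $m'$ can follow this strategy for $t$ steps and then play optimally. Hence

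$$B^mg(s_0)-B^{m'}g(s_0)\le \mathbb E\big[V_t(s_t)-V_{t+m-m'}(s_t)\big]. \tag{4}$$

*Choosing a window.* Draw $\theta$ uniformly from the integers with $|\theta|<2w$, independently of the play. For $3w\le t\le M$, let

$$N_t=1-V_t(s_{t+\theta}).$$

Since $V_t=BV_{t+1}$, this is a submartingale with values in $[0,1]$, whichever actions are used. For $t\le t'$ we thus have $\mathbb E[N_t(N_{t'}-N_t)]\ge0$, and so

$$\mathbb E(N_{t'}-N_t)^2\le \mathbb EN_{t'}^2-\mathbb EN_t^2. \tag{5}$$

For a holding state, $V_t(s)\ge V_{t+1}(s)$. Every term of

$$\Phi(t)=\mathbb EN_t^2+\frac1n\sum_{s\text{ holding}}(1-V_t(s))$$

is therefore nondecreasing, and $0\le\Phi\le2$. The windows $[3iw,3(i+1)w)$ for $1\le i<\lfloor M/(3w)\rfloor$ are disjoint, and there are at least $M/(6w)$ of them. On one of them, call it $I$, the function $\Phi$ grows by at most $\eta$.

Let $o(s)=\max_{t\in I}V_t(s)-\min_{t\in I}V_t(s)$. Let $p(s)$ be the average of $\Pr[s_t=s]$ over the middle third of $I$. Averaging (4) over this third gives

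$$B^mg(s_0)-B^{m'}g(s_0)\le\sum_sp(s)o(s). \tag{6}$$

By the choice of $I$, the holding states contribute at most $n\eta$.

*Slipping states.* Fix a slipping state $s$ with $p(s)>0$. Put $\beta=p(s)/4$ and $\gamma=\sqrt{2\eta/(\rho\beta)}$. For each $t\in I$, the range of $t+\theta$ contains the middle third of $I$. Hence $\Pr[s_{t+\theta}=s]\ge\beta$.

If $t,t+1\in I$, then $s_{t+\theta}=s_{t+1+\theta}=s$ with probability at least $\rho\beta$. By (5),

$$|V_{t+1}(s)-V_t(s)|\le\gamma. \tag{7}$$

Let $t_0=\min I$ and $Z=1-N_{t_0}$. By (5) and Markov's inequality, $\Pr[|N_t-N_{t_0}|>\gamma]\le\beta/2$. Therefore

$$\Pr\big[|Z-V_t(s)|\le\gamma\big]\ge\beta/2\qquad\text{for all }t\in I.$$

By (7), every real $z$ between the extreme values of $V_t(s)$ on $I$ is within $\gamma$ of one of these values. For such $z$ we get $\Pr[|Z-z|\le2\gamma]\ge\beta/2$. The integral of this probability over all real $z$ is $4\gamma$, so $\beta o(s)\le8\gamma$. Since also $o(s)\le1$,

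$$(\beta o(s))^3\le64\beta\gamma^2=128\eta/\rho.$$

Thus $p(s)o(s)\le21(\eta/\rho)^{1/3}$. The sum in (6) is at most $22n(\eta/\rho)^{1/3}$, and $22\cdot12^{1/3}<51$. ■

## Steering to a Distribution

Theorem 2 shows that a deadline can be moved, but it gives no strategy for the new deadline. Random phases alone do not suffice, because they end at a random time. We therefore cover half of the remaining time by phases, look at the clock, and plan again.

Let $1/\alpha\ge8$ be an integer, and put

$$K=\alpha^{-3},\qquad \zeta=51n(4\alpha/\rho)^{1/3}+\alpha.$$

A *plan* for deadline $m\le2K$ is an ordinary $m$-step Markov strategy. A plan for $m>2K$ is a phase strategy for $K$ phases with $\lambda=K/\lceil m/2\rceil$, followed by a plan for $\lfloor m/2\rfloor$.

Let $\hat R(s,m)$ be the set of final laws of plans started in $s$. By Proposition 1, it is described by an LP that chains $O(K\log(m+1))$ copies of (3), with $\lambda=1$ for the last steps. Figure 1 turns plans into a strategy that meets the real deadline.

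> **Steer**$(s,m,\mu)$
> 1. Find $\nu\in\hat R(s,m)$ nearest to $\mu$, and a plan that produces it.
> 2. If $m\le2K$, execute the plan and stop.
> 3. Execute its first $K$ phases, which end in state $s'$ after $\tau$ steps.
> 4. If $|\tau-\lceil m/2\rceil|>\alpha m$, play arbitrarily for any remaining steps and stop.
> 5. Let $\mu'$ be the plan's final law conditional on $s'$, rounded to within $\zeta$.
> 6. Call Steer$(s',m-\tau,\mu')$.

Figure 1: Steering to the law $\mu$ in $m$ steps. Execution is cut off at the deadline.

**Proposition 3.** *For a $\rho$-flexible MDP, a deadline $m\ge1$ and $\delta>0$, one can choose $1/\alpha$ polynomial in $n,1/\rho,1/\delta$ and $\log m$ so that for all $s$ and $\mu$:*

1. $\operatorname{dist}(\hat R(s,m),R(s,m))\le\delta$.
2. *The law of the state after $m$ steps of Steer$(s,m,\mu)$ is within $\operatorname{dist}(\mu,R(s,m))+\delta$ of $\mu$.*

*Each execution solves $O(1+\log m)$ LPs of polynomial size.*

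*Proof.* Put $\ell=1+\lceil2\log_2m\rceil$ and choose $\alpha$ with $7\ell^2\zeta\le\delta$.

Consider a deadline $r$ with $2K<r\le m$, and put $r'=\lfloor r/2\rfloor$. The first $K$ phases have a duration $\tau$ with mean $r-r'$ and variance at most $r^2/K$. Line 4 therefore stops with probability at most $\alpha$. Otherwise $r/4\le r-\tau\le5r/8$, and Theorem 2 gives, for every $s'$,

$$\operatorname{dist}\big(R(s',r-\tau),R(s',r')\big)\le\zeta-\alpha. \tag{8}$$

In particular, the recursion has depth at most $\ell$.

1) Let $Jf(s)$ be the maximum of $\mathbb Ef(s_\tau)$ over strategies started in $s$. The operator $J$ is nonexpansive in the sup norm. Fix $g\in[0,1]^S$. The process $B^{r-t}g(s_t)$, for $t\le r$, is a supermartingale under every strategy and a martingale under an optimal one. Stop it at $\min(\tau,r)$. By (2) and (8), the stopped value differs from $B^{r'}g(s_\tau)$ by at most $\zeta$ in expectation. Hence

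$$\|JB^{r'}g-B^rg\|_\infty\le\zeta.$$

The support function of $\hat R(\cdot,r)$ is obtained by applying $J$ to that of $\hat R(\cdot,r')$. Induction and (2) give

$$\operatorname{dist}(\hat R(s,r),R(s,r))\le\ell\zeta\qquad\text{for all }r\le m. \tag{9}$$

2) Before rounding, $\mu'$ lies in $\hat R(s',r')$ and has expectation $\nu$. By (8) and (9), it is within $(2\ell+1)\zeta$ of $\hat R(s',r-\tau)$. Allowing for rounding, the point chosen in line 1 of the next call is within $(2\ell+3)\zeta$ of the unrounded $\mu'$.

Together with the probability of stopping in line 4, each level adds at most $6\ell\zeta$ to the distance between $\nu$ and the actual final law. The first projection costs at most $\operatorname{dist}(\mu,R(s,m))+\ell\zeta$. The total excess is at most $7\ell^2\zeta$. Rounding keeps all numbers polynomially long. ■

This has a consequence outside games. The algorithms we know for time-bounded reachability in continuous-time MDPs take time polynomial in the product of the time bound and the largest rate (Neuhäußer and Zhang 2010; Fearnley et al. 2011). That product can be exponential in the input length.

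**Corollary 4.** *Consider a finite continuous-time MDP whose controller may change actions at any time, with rates and time bound $H$ given in binary. The optimal expectation of a terminal reward $g\in[0,1]^S$ can be approximated to additive error $\epsilon$ in time polynomial in the input length and $1/\epsilon$.*

*Proof.* The value solves $V'=F(V)$ with $V(0)=g$, where $F$ maximizes the generator over actions (Miller 1968). Let $\Lambda$ bound the exit rates. For $m\ge2\Lambda H$, the Euler step $\mathrm{Id}+(H/m)F$ is the Bellman operator $B$ of a $\frac12$-flexible MDP.

The map $F$ is $2\Lambda$-Lipschitz and $\|V'\|_\infty\le\Lambda$, so each step has local error at most $(\Lambda H/m)^2$. Since $B$ is nonexpansive, $\|V(H)-B^mg\|_\infty\le(\Lambda H)^2/m$. Take also $m\ge2(\Lambda H)^2/\epsilon$, and maximize over $\hat R(s,m)$ with $\delta=\epsilon/2$. ■

## Solving the Game without Unrolling

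A player who shifts her strategy by a uniformly random offset matches each of her steps with a band of the opponent's steps. The same band arises if the opponent shifts instead. Either player can therefore impose the same blurred utility, and random phases are accurate enough to evaluate it. Randomizing the start of a patrol is familiar from periodic patrolling games (Alpern, Morton, and Papadaki 2011). Here the initial state is fixed, and shifts in both directions come from Theorem 2.

**Theorem 5.** *Let both MDPs of a stationary NFGSS be $\rho$-flexible. For every $d$ and $\epsilon\in(0,1)$, the value $v_d$ can be approximated to within $\epsilon$ in deterministic time polynomial in the size of the two MDPs and utility tables, $1/\rho$, $1/\epsilon$ and $\log d$.*

*A profile of precision $\epsilon$ can be constructed within the same bound. Each strategy solves $O(1+\log d)$ LPs of polynomial size during play, and otherwise only counts steps and samples from stored tables.*

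*If $W=0$, the LP for the value has $O\big((|E_1|+|E_2|)\,n^6\rho^{-2}\epsilon^{-10}\big)$ variables and constraints, regardless of $d$.*

*Proof.* All implicit constants below are absolute. Let $\delta\le1/4$ be a sufficiently small constant multiple of $\epsilon$, and put

$$\kappa=\rho\delta^4/n^3,\qquad k=\lceil(\kappa\delta)^{-2}\rceil.$$

If $d<2k$, solve the unrolled game. Otherwise put

$$m=\lfloor\delta d\rfloor,\qquad w=\lfloor\kappa d\rfloor,\qquad h=d-m,\qquad\lambda=k/h.$$

Then $\lambda\le1$, $w\ge\kappa d/2$ and $m-2w\ge\delta d/2$. In particular, $d/(w\sqrt k)\le2\delta$. Theorem 2 and Chebyshev's inequality give

$$\operatorname{dist}(R(s,m),R(s,m'))=O(\delta)\quad\text{if }|m'-m|\le2w, \tag{10}$$

$$\Pr[|\tau_k-h|>w]=O(\delta). \tag{11}$$

*The reduced game.* A reduced strategy is a pair $(X,\nu)$. Here $X$ solves (3) for $k$ phases from the initial state, and $\nu=\sum_s\pi_k(s)\nu_s$ for some $\nu_s\in\hat R(s,m)$. The sets $\hat R$ are those of Proposition 3 with accuracy $\delta$. These conditions are linear, since $\pi_k$ can serve as the initial law of the LP for plans.

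With $c=1/(d(2w+1))$, the utility of $(X,\nu)$ against $(Y,\nu')$ is

$$\frac c{\lambda^2}\sum_{\substack{j,j'\le k\\|j-j'|\le\lambda w}}X_j^\top UY_{j'}+\nu^\top W\nu'. \tag{12}$$

This is a bilinear game on two polytopes, so one LP gives its value $\hat v$ and optimal strategies. If $W=0$ we omit $\nu$ and $\nu'$, which gives the stated size. We compare this game with the real one in three steps.

*1) Phases evaluate the blurred utility.* For any two real strategies with independent coins, continued beyond step $d$ if necessary, define

$$b(x,y)=c\sum_{\substack{t,t'<h\\|t-t'|\le w}}x_t^\top Uy_{t'}.$$

We claim that the first term of (12) is within $O(\delta)$ of $b(x,y)$.

The two plays are independent, so each quantity is $c$ times the expected sum of $U$ over a set of pairs of steps. For $b$, this is the displayed set. For (12), it is the set of pairs whose phases $j,j'\le k$ satisfy $|j-j'|\le\lambda w$.

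Let $D_i=\max_{j\le k}|\tau_j-j/\lambda|$ for player $i$, and put $D=D_1+D_2+2/\lambda$. Doob's inequality gives $\mathbb ED^2=O(d^2/k)$. Steps $t,t'$ in phases $j,j'\le k$ satisfy

$$|(t-t')-(j-j')/\lambda|\le D.$$

A pair that belongs to exactly one of the two sets is therefore of one of two kinds:

- One of its steps lies between $h$ and that player's $\tau_k$, and $|t-t'|\le w+D$.
- Both steps are below $h$, and $\big||t-t'|-w\big|\le D$.

There are $O(dD+D^2)$ such pairs. The error is thus $O(cd^2/\sqrt k)=O(\delta)$.

*2) Every real strategy has a reduced counterpart.* Give the strategy coins that it ignores. By Proposition 1 it produces a solution $Y$ of (3). Condition on the history up to $\tau_k$, and let $s$ be the current state. If $|\tau_k-h|\le w$, the conditional final law lies in $R(s,d-\tau_k)$. By (10) and Proposition 3, it is within $O(\delta)$ of $\hat R(s,m)$. Averaging, and using convexity and (11), we obtain a reduced strategy $(Y,\nu')$ with $\nu'$ within $O(\delta)$ of the real final law.

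*3) Every reduced strategy can be played with a random shift.* Given $(X,\nu)$, let $\sigma$ be the phase strategy of $X$, continued by a fixed stationary rule after phase $k$. Let $x_t$ be its laws. Under $\sigma$, the state and phase form a Markov chain with at most $n(k+1)$ states. We compute its law at step $m$ to within $\delta$ by repeated squaring, keeping polynomially many bits.

The real strategy $\hat\sigma$ works as follows.

1. Draw $\theta$ uniformly from $\{-w,\dots,w\}$.
2. Steer for $m+\theta$ steps towards the computed law of the state of $\sigma$ at step $m$.
3. Draw a phase from its computed conditional law given the state reached.
4. Follow $\sigma$ until phase $k$ ends, in some state $s$.
5. Steer towards $\nu_s$ for the remaining time.

Where this rule is undefined, it plays arbitrarily.

Fix $\theta$. By (10) and Proposition 3, the state and phase at step $m+\theta$ have a law within $O(\delta)$ of their law under $\sigma$ at step $m$. Using (11), we can couple the plays so that two things hold with probability $1-O(\delta)$. First, the play of $\sigma$ has $|\tau_k-h|\le w$. Second, $\hat\sigma$ repeats that play from its step $m$ to its step $\tau_k$, shifted by $\theta$.

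On this event, the time left for the final steering is within $2w$ of $m$. By (10) and Proposition 3, the final law of $\hat\sigma$ is within $O(\delta)$ of $\nu$.

The coupling also covers every step $t'$ with $m+w\le t'<h-2w$. At such a step, the law of the pair used by $\hat\sigma$ given $\theta$ is within $O(\delta)$ of $x_{t'-\theta}$. The other steps form an $O(\delta)$ fraction of the game. Averaging over $\theta$, the first term of (1) for $\hat\sigma$ is within $O(\delta)$ of $b(x,y)$, for every opposing strategy.

*Conclusion.* Apply step 3 to an optimal reduced strategy of the first player, and step 2 to an arbitrary real opponent. By step 1, the real utility is at least $\hat v-O(\delta)$. Symmetrically, the second player holds it to at most $\hat v+O(\delta)$. The choice of $\delta$ gives both claims. ■

## Games without Flexibility

Some assumption on timing is necessary. Rigid cycles give a player a clock that she cannot hide, and slow states let her store information on many time scales.

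**Theorem 6.** *Given a stationary NFGSS with $W=0$, a horizon $d$ in binary and $1/\epsilon$ in unary, approximating $v_d$ to within $\epsilon$ is PSPACE-hard. So is approximating $\lim_dv_d$. This holds even if the second player has one state, and all states of the first are holding except the initial state and those on disjoint deterministic cycles.*

Letting every action fail with probability $\rho$ changes $v_d$ by $O(\rho d)$. Hence the dependence on $1/\rho$ in Theorem 5 cannot be made polylogarithmic unless P = PSPACE.

The limit in Theorem 6 always exists. This is not automatic: stochastic games with hidden states can lack a limit value (Ziliotto 2016), and recent existence results for them assume mixing conditions (Chatterjee et al. 2026).

An *end component* is a set of state-action pairs that is closed under transitions and strongly connected. Its *period* is the greatest common divisor of its cycle lengths.

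**Theorem 7.** *Consider a stationary NFGSS with $W=0$. Let $L$ be the least common multiple of the periods of the maximal end components of both MDPs. The game has a rational uniform value $v^*$: for each $\epsilon>0$, each player has one strategy that guarantees $v^*$ up to $\epsilon$ for all sufficiently large $d$. It can be computed in time polynomial in the size of the game and $L$. If both MDPs are $\rho$-flexible for some $\rho>0$, then $L=1$.*

Both proofs follow the references.

## Conclusions

For stationary NFGSS in which players can wait or moves can fail, an additive error reduces the cost of the horizon from polynomial to polylogarithmic. For unrestricted MDPs this is impossible unless P = PSPACE, although the long-run value always exists and can be computed.

The exponents in Theorem 5 are large, and we make no claim of a speedup on existing benchmarks. Finding the sharp form of Theorem 2 would be a first step towards a practical method. It is also open whether regret minimization can solve the reduced game in a number of iterations polylogarithmic in $d$.

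## Proof of Theorem 6

We reduce from the truth of a quantified Boolean formula of sufficiently large size $N$. The first player acts as the prover in the protocol of Shen (1992), and the digits of the current time act as the verifier's challenges. Counting with cycles of prime lengths follows Stockmeyer and Meyer (1973). Below, "poly" means polynomial in $N$.

*The protocol.* We may assume that the formula is in conjunctive normal form and each variable occurs at most three times. To arrange this, replace the occurrences of a variable by innermost existential copies, tied to the original by a cycle of implications.

Let $O_1,\dots,O_H$ list the quantifiers, each followed by a linearization of every variable. On a polynomial $g$ in its variable $\xi$, the three kinds of operator act as

$$\forall:\ g(0)g(1),\qquad\exists:\ 1-(1-g(0))(1-g(1)),\qquad\text{linearization}:\ (1-\xi)g(0)+\xi g(1).$$

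Work over $\mathbb F_q$, where $q$ is a power of two with $12H\le q<24H$. Let $P_H$ be the product of the arithmetized clauses, and let $P_{i-1}=O_iP_i$. All these polynomials have degree at most 3 in each variable, and $P_0$ is the truth value of the formula.

Challenges $r_1,\dots,r_H\in\mathbb F_q$ define points $a_0=0,a_1,\dots,a_H$. The point $a_i$ is obtained from $a_{i-1}$ by setting the variable of $O_i$ to $r_i$. Let $g_i^*$ be $P_i$ as a polynomial in that variable, with the others fixed as in $a_{i-1}$. It depends only on $r_1,\dots,r_{i-1}$. Write $O_i[g]$ for the value of $O_ig$ at $a_{i-1}$. Then

$$O_i[g_i^*]=P_{i-1}(a_{i-1}),\qquad g_i^*(r_i)=P_i(a_i).$$

Take a variable $z_{i,g}\in[0,1]$ for each round $i$ and each of the $q^4$ univariate polynomials $g$ of degree at most 3. Consider the constraints

$$\sum_gz_{i,g}\le1,\qquad\sum_{g:\,O_1[g]=1}z_{1,g}\ge1,\qquad\sum_{g:\,g(r_H)\ne P_H(a_H)}z_{H,g}\le0, \tag{13}$$

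$$\sum_{g:\,O_i[g]=c}z_{i,g}\ \ge\sum_{g:\,g(r_{i-1})=c}z_{i-1,g}\qquad(i\ge2,\ c\in\mathbb F_q). \tag{14}$$

If the formula is true, the indicators of $g=g_i^*$ satisfy all of them.

*The first MDP.* The initial step leads uniformly at random to one of poly many components. They are of two kinds.

- A *clock* is a deterministic cycle of prime length $p$, whose position at step $t$ is $t\bmod p$.
- A *register of speed $\sigma$* has states 0 and 1, a waiting action, and an action that changes the state with probability $\sigma$. Its *content* is the probability of state 1, conditional on this component.

A register's content changes by at most $\sigma$ per step. The player can shrink its distance to a desired bit by the factor $1-\sigma$ per step.

Put $\Lambda=2^N$, $b_H=1$ and $b_{i-1}=\Lambda^2qb_i$. Use clocks for the first primes until their product $\Pi$ is at least $\Lambda b_0$. With $\bar t=t\bmod\Pi$, the challenges at step $t$ are the blocks of bits

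$$r_i(t)=\lfloor\bar t/b_i\rfloor\bmod q.$$

Store each $z_{i,g}$ in a register of speed $1/(\Lambda qb_i)$.

*Making the constraints stationary.* The form of each constraint depends on at most two field elements, computable from $\bar t$ in logarithmic space. Conversion from residues to binary is also in logarithmic space (Chiu, Davida, and Litow 2001). So (13) and (14) amount to poly many conditions "if $f(t)=1$ then $\varphi(z)\le0$". Here $\varphi$ is a fixed affine function bounded above by $q^4$. The predicate $f$ has a branching program that reads the clock positions and can be constructed in polynomial time.

Give each node $v$ of this program a register $z_v$ of speed 1. Replace the condition by

$$z_{\rm start}\ge1,\qquad z_{v'}\ge z_v+\mathbf 1[t\equiv a \bmod p]-1,\qquad\varphi(z)\le q^4(1-z_{\rm accept}),$$

with one middle constraint for each edge $v\to v'$ labelled $t\equiv a\bmod p$. If the condition holds, the indicators of the computation path satisfy these constraints. Conversely, summing along the path shows that the violation of the condition is at most poly times the largest violation of the new constraints.

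*The utilities.* From step 1 on, each new constraint says that a fixed linear function of $x_t$, with coefficients bounded by poly, is nonpositive. The second player has one action for each such function and one for the zero function. Let $U$ be $1/2$ minus $\beta$ times the corresponding coefficient, where $\beta=1/\mathrm{poly}$ keeps $U$ in $[0,1]$. Let $U=1/2$ at the initial state.

The second player can best respond separately at every step. Hence $v_d$ is $1/2$ minus $\beta$ times the least achievable time average of the largest violation. Let $d$ be any positive multiple of $\Pi$. We average over the complete aligned intervals of length $b_0$ in $\bar t$, omitting the first interval of the game. This ignores at most a $2/\Lambda$ fraction of the steps.

*True formulas.* The player sets the registers of speed 1 exactly, and moves $z_{i,g}$ towards the indicator of $g=g_i^*$. This target is constant on aligned intervals of length $b_{i-1}$. The average error of the register is therefore at most $\Lambda qb_i/b_{i-1}=1/\Lambda$. Thus $v_d\ge1/2-\mathrm{poly}/\Lambda$.

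*False formulas.* Fix any strategy, and let $\omega$ be its average largest violation of (13) and (14). Put $F_0=1$. For $i\ge1$, let $F_i$ be the time average of

$$\sum_{g:\,g(r_i)\ne P_i(a_i)}z_{i,g}.$$

Sum (14) over all $c\ne P_{i-1}(a_{i-1})$, or use (13) if $i=1$. This shows that the average mass on polynomials $g\ne g_i^*$ is at least $F_{i-1}-q\omega$.

On an aligned interval of length $qb_i$, the polynomial $g_i^*$ is fixed, $r_i$ is uniform, and each $z_{i,g}$ varies by at most $1/\Lambda$. Each $g\ne g_i^*$ agrees with $g_i^*$ in at most three points. Hence

$$F_i\ge F_{i-1}-q\omega-3(1+\omega)/q-q^4/\Lambda.$$

Since $F_H\le\omega$ and $q\ge12H$, summing over $i$ gives

$$\tfrac34-Hq^4/\Lambda\le(1+H(q+1))\,\omega.$$

So $\omega\ge1/\mathrm{poly}$, and $v_d\le1/2-1/\mathrm{poly}$.

The two cases are separated by an inverse-polynomial gap. The gap holds for $d=\Pi$ and all its multiples, and therefore also for the limit given by Theorem 7. ■

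## Proof of Theorem 7

We use two standard facts about finite MDPs. First, under any strategy, the pairs used infinitely often almost surely form an end component (de Alfaro 1997).

Second, let $\mathcal F$ be the polytope of vectors $z\ge0$ for which some $z'\ge0$ satisfies, for all $s$,

$$\sum_az(s,a)=\sum_ez(e)T(e,s),\qquad\sum_a(z+z')(s,a)=\mathbf 1[s=s^0]+\sum_ez'(e)T(e,s).$$

Every $z\in\mathcal F$ is the limit of the expected pair frequencies under some strategy. For every reward vector, the optimal $d$-step average converges to the optimum over $\mathcal F$ (Hordijk and Kallenberg 1984; Puterman 1994).

Add the time modulo $L$ to the states of both MDPs, and let $\mathcal F_1,\mathcal F_2$ be the resulting polytopes. Write $z_r$ for the part of $z$ with residue $r$, and define

$$v^*=\max_{z\in\mathcal F_1}\ \min_{\tilde z\in\mathcal F_2}\ L\sum_{r=0}^{L-1}z_r^\top U\tilde z_r.$$

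This is the optimum of a rational LP of the stated size, and the maximum and minimum can be exchanged. By symmetry, it suffices to construct a strategy for the first player.

Consider a maximal end component $C$ of her original MDP. Every edge of its lift lies on a cycle, because a closed walk in $C$ can be repeated $L$ times. The lift therefore splits into closed, strongly connected *classes*. Each state of $C$ has closed walks of all sufficiently large lengths divisible by the period of $C$. Since this period divides $L$, each class has period exactly $L$.

Let $z$ be optimal. Its projection is a stationary flow, so $z$ is supported on the classes. On each class $D$, take the stationary flow of the uniformly random choice among its actions, scaled to mass $z(D)$. Call the combined vector $z^\circ$, and put $z^\delta=(1-\delta)z+\delta z^\circ$.

Follow a strategy with limiting frequencies $z$. Its play almost surely settles in one class, and it settles in $D$ with probability $z(D)$. At some fixed step, the probabilities of being in the classes are therefore within $\delta$ of these numbers in total. From that step on, play in proportion to $z^\delta$, and arbitrarily where it vanishes.

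On each class of positive mass, the resulting chain is irreducible with period $L$, and its cyclic classes are the residues. Hence $x_t$ is within $O(\delta)$ of $Lz_{t\bmod L}$ for all large $t$. Up to this error, the second player faces a fixed cost vector in her lifted MDP. Her optimal $d$-step average for that vector converges to the minimum over $\mathcal F_2$, which is $v^*$. The strategy thus guarantees $v^*-O(\delta)$ for all sufficiently large $d$.

Finally, take any state of a maximal end component of a flexible MDP. If it is holding, the waiting action belongs to the component by maximality. If it is slipping, every action has a self-loop. In both cases the period is 1, so $L=1$. ■
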